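# The Number of Hypothesis Spaces for Class Preserving Monotonic and Dual Monotonic Language Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an indexed family under a monotonicity constraint may succeed in one hypothesis space and fail in another. We ask how many essentially different suitable spaces a family can have. Its *dimension* is the least number of suitable spaces such that every suitable space admits an effective translation from one of them.

We determine the possible dimensions for all types of learning from text characterized by Zeugmann, Lange and Kapur. For strong–monotonic and dual strong–monotonic learning the dimension is always 1. For monotonic, dual monotonic, and monotonic & dual monotonic learning, every positive integer and infinity occur. For weak–monotonic, or equivalently conservative, learning, the dimensions that occur are exactly the powers of two and infinity.

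## 1. Introduction

In the model of Gold (1967), a learner receives the words of an unknown language one by one, and its guesses must stabilize on a correct description. The descriptions come from a hypothesis space fixed in advance. For indexed families, the choice of this space is immaterial as long as only convergence is required. It matters once the guesses have to improve monotonically.

Zeugmann, Lange and Kapur (1992) characterized almost all types of monotonic and dual monotonic learning from text. Apart from the case of finite learning, each of their theorems says that a family is learnable if and only if *there exists* a hypothesis space carrying a certain system of finite sets. The present paper asks to what extent this space is *unique*. Since a suitable space stays suitable when further descriptions are added, one should count the minimal suitable spaces, up to effective translation. This leads to the notion of dimension, and our results are as follows.

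| Type of learning | Dimensions that occur |
|---|---|
| strong–monotonic, dual strong–monotonic, finite | $1$ |
| weak–monotonic, conservative | $1,2,4,8,16,\dots$ and $\infty$ |
| monotonic, dual monotonic, both together | $1,2,3,4,5,\dots$ and $\infty$ |

The closest earlier results belong to the theory of numberings. Marchenkov (1972) proved that an infinite enumerable family of total recursive functions has, up to equivalence, one or infinitely many one-one numberings. For unconstrained learning in the limit the dimension is therefore $1$ or $\infty$. Goncharov (1980) constructed families of recursively enumerable sets with exactly $n$ one-one numberings. By Marchenkov's theorem, this phenomenon disappears for numberings with uniformly decidable membership. Our results show that learning constraints bring it back, and that conservativeness permits exactly the powers of two.

The dependence of learning on the hypothesis space was studied by Lange and Zeugmann (1993) and by Jain, Stephan and Ye (2008), who compare learnability in some space, in a given space, and in every space. Jain and Stephan (2008) consider learning in one-one numberings of all recursively enumerable sets. Ambos-Spies, Badaev and Goncharov (2011) relate learnability to the equivalence of all numberings of a family. To our knowledge, the suitable spaces of a fixed family have not been counted before.

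The count also explains a difference between the characterizations of Zeugmann, Lange and Kapur. For weak– and strong–monotonic learning, their conditions concern each hypothesis separately. For monotonic and dual monotonic learning, they involve a relation between hypotheses. We prove that conditions of the first kind yield only powers of two or infinity. Hence no such condition describes the spaces suitable for monotonic or dual monotonic learning.

Section 2 fixes the terminology. Section 3 contains the theorems, and Section 4 discusses what remains open. References are listed in Section 5.

## 2. Preliminaries

Let $N=\{0,1,2,\dots\}$. We identify words with natural numbers and languages with their characteristic sequences. Thus $L|s$ is the sequence of the first $s$ bits of $L$. We write $\sqsubseteq$ for the prefix relation and $\subset$ for proper inclusion. Let $(\varphi_e)$ be a standard numbering of the partial recursive functions, with domains $W_e$. If $\varphi_e(c)$ converges in $s$ steps, then by convention $c,\varphi_e(c)<s$.

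Throughout, $\mathcal L$ is an infinite indexed family of non–empty languages. A *space* for $\mathcal L$ is a sequence $G=(G_j)_{j\in N}$ with range $\mathcal L$ and uniformly decidable membership. So all spaces are class preserving. We also allow any infinite recursively enumerable index set in place of $N$. A space is *one-one* if it has no repetitions.

A *text* for $L$ is an infinite sequence with range $L$. An inductive inference machine (IIM) reads initial segments of a text and may output an index after each. It *learns* $\mathcal L$ with respect to $G$ if, on every text for every $L\in\mathcal L$, it almost always outputs one fixed $j$ with $G_j=L$.

**Definition 1. (cf. Zeugmann, Lange and Kapur, 1992)** *Let an IIM learn $\mathcal L$. It has one of the following types if the corresponding condition holds whenever it guesses first $H$ and later $H'$ on a text for some $L\in\mathcal L$.*

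*(A) $SMON$: $H\subseteq H'$. $SMON^d$: $H'\subseteq H$.*

*(B) $MON$: $H\cap L\subseteq H'$. $MON^d$: $H'\subseteq H\cup L$.*

*(C) $WMON$: if $H$ contains all data read up to the guess $H'$, then $H\subseteq H'$.*

*The type $MON^{\&}$ requires both conditions in (B).*

An IIM is *conservative* if it abandons a guess only when the data contradict it. It has type $FIN$ if it outputs a single, correct guess and stops.

We write $G\le H$ if there is a recursive $f$ with $G_j=H_{f(j)}$ for all $j$. Two spaces are *equivalent* if $G\le H$ and $H\le G$. A space is *$\lambda$–suitable* if some IIM of type $\lambda$ learns $\mathcal L$ with respect to it. If $G$ is $\lambda$–suitable and $G\le H$, then so is $H$.

**Definition 2.** *Let $\mathcal L$ have a $\lambda$–suitable space. A $\lambda$–basis is a set $\mathcal B$ of $\lambda$–suitable spaces such that every $\lambda$–suitable $G$ satisfies $A\le G$ for some $A\in\mathcal B$. The dimension $\dim_\lambda(\mathcal L)\in\{1,2,\dots,\infty\}$ is the least size of a $\lambda$–basis.*

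**Definition 3.** *A local condition for $\mathcal L$ is a set $\Phi$ of pairs $(T,L)$, where $L\in\mathcal L$ and $T\subseteq L$ is finite and non–empty, that is closed under enlarging $T$ to any finite subset of $L$. A $\Phi$–space is a space $G$ together with finite sets $T_j$, computable from $j$ as explicit lists, such that $(T_j,G_j)\in\Phi$ for all $j$.*

No effectiveness is required of $\Phi$. There are two standard examples. The set $T$ is a *tell–tale* of $L$ if no $L'\in\mathcal L$ satisfies $T\subseteq L'\subset L$ (Angluin, 1980). It is a *characteristic set* of $L$ if every member of $\mathcal L$ containing $T$ contains $L$. Characteristic sets are tell–tales. For the first example, we call $\Phi$–spaces *tell–tale spaces*.

We use the following facts from Sections 3.1–3.3 of the cited paper.

**Proposition 1. (Zeugmann, Lange and Kapur, 1992)**

*(1) If $G$ is a tell–tale space, then a conservative IIM learns $\mathcal L$ with respect to $G$.*

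*(2) If $\mathcal L$ is $SMON$–learnable, then it has an $SMON$–suitable space in which a characteristic set of each language is computable from its index.*

*(3) $SMON^d$–learnability and $FIN$–learnability coincide. If they hold, then for every space $G$ one can compute from $j$ a finite set contained in $G_j$ and in no other member of $\mathcal L$.*

The next lemma is folklore.

**Lemma 1.** *(1) For every $\Phi$–space $G$ there is a one-one $\Phi$–space $A\le G$.*

*(2) If $G\le A$ and $A$ is one-one, then $A\le G$.*

*(3) If there are $d\le\infty$ pairwise inequivalent one-one $\lambda$–suitable spaces, then $\dim_\lambda(\mathcal L)\ge d$. Equality holds if they form a basis.*

*Proof.* For (1), restrict $G$ to the recursively enumerable set $\{j\mid G_i\ne G_j\text{ for all }i<j\}$. In (2) the translation is onto and can be inverted by search. By (2), every basis contains a space equivalent to each one-one suitable space. This gives (3). q.e.d.

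The first part of the following lemma adapts the proof of Theorem 1 of Zeugmann, Lange and Kapur (1992).

**Lemma 2.** *(1) A space $G$ is $WMON$–suitable iff $A\le G$ for some tell–tale space $A$. The same holds for conservative learning.*

*(2) Let $G$ be a tell–tale space. From a decision procedure for $L\in\mathcal L$ and a characteristic set $C$ of $L$, one can compute a $G$–index of $L$.*

*Proof.* (1) Conservative learners are weak–monotonic, so sufficiency follows from Proposition 1.

For necessity, let $M$ be a weak–monotonic learner with respect to $G$. Enumerate all pairs $(\sigma,j)$ such that $\sigma$ is a non–empty finite sequence from $G_j$ on which $M$ outputs $j$. Let this pair be an index of $G_j$, with finite set $range(\sigma)$. Every member of $\mathcal L$ receives an index. Suppose $range(\sigma)\subseteq L\subset G_j$ with $L\in\mathcal L$. On a text for $L$ extending $\sigma$, all later guesses contain $G_j$, a contradiction. So we obtain a tell–tale space below $G$.

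(2) Search for $j$ with $T_j\subseteq L$ and $C\subseteq G_j$. Any index of $L$ passes this test. Conversely, the test implies $T_j\subseteq L\subseteq G_j$, hence $L=G_j$. q.e.d.

Consequently, $\dim_{WMON}(\mathcal L)$ is the number of one-one tell–tale spaces up to equivalence.

## 3. Dimension Theorems

### 3.1. The Dimension of Weak–Monotonic Inference

We begin with the restriction on the dimension. It holds for every local condition.

**Theorem 1.** *Let $\Phi$ be a local condition for $\mathcal L$. If $\mathcal L$ has exactly $n$ one-one $\Phi$–spaces up to equivalence, where $1\le n<\infty$, then $n$ is a power of two.*

The idea is that $\Phi$–spaces can be mixed. A hypothesis may follow several given hypotheses while they agree, and choose among them when they separate. Every such mixture must be equivalent to one of the $n$ given spaces. We show that this forces their differences to consist of finitely many independent binary choices.

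Fix representatives $A^1,\dots,A^n$, with finite sets $T^k_a$. A *position* is a finite prefix of a member of $\mathcal L$. Enumerate the positions effectively without repetition, and let $\#p$ be the number of $p$. Recursiveness of sets of positions refers to this enumeration.

Let $a_k(p)$ be the least $a$ with $p\sqsubseteq A^k_a$, and write $p^k$ for the language $A^k_{a_k(p)}$. For $q\sqsubseteq p$ put
$$R(q,p)=\{k\mid p\sqsubseteq q^k\}.$$
By minimality of the indices, $k\in R(q,p)$ iff $p^k=q^k$. Therefore
$$R(q,p)=R(q,q')\cap R(q',p)\qquad\text{whenever } q\sqsubseteq q'\sqsubseteq p. \tag{1}$$
Write $q\to p$ if $q\sqsubseteq p$ and $R(q,p)\ne\emptyset$. This relation is reflexive and decidable. Its $m$–fold composition $\to^m$ is decidable as well.

Call $p$ *settled* if $p^1=\dots=p^n$. Let $w(p)$ be the least word on which these languages do not all agree, with $w(p)=\infty$ for settled $p$. We record three properties.

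- **(P1)** If $L\in\mathcal L$, then every sufficiently long prefix $p$ of $L$ satisfies $p^1=\dots=p^n=L$.
- **(P2)** If $q\to p$ and $|p|\le w(q)$, then $p^k=q^k$ for all $k$. In particular, if $q\to p$ and $q$ is settled, then $p$ is settled.
- **(P3)** For fixed $u$ and $m$, only finitely many unsettled $p$ satisfy $u\to^m p$.

The first two follow from the definitions. The third follows from them by induction on $m$.

A set of positions is *large* if it is recursive and contains all settled positions. Large sets are closed under finite intersections and under the removal of finitely many unsettled positions.

We now describe the mixtures. Let $V$ be large, and let $(H(q))_{q\in V}$ be uniformly decidable with $H(q)\in\{q^1,\dots,q^n\}$. By recursion on length, call $q\in V$ *new* if no new proper prefix $q'$ of $q$ satisfies $q\sqsubseteq H(q')$. Newness is decidable. Every $p\in V$ has exactly one new prefix $q$ with $p\sqsubseteq H(q)$. We denote it by $o(p)$. Note that $o(p)\to p$.

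**Lemma 3.** *The sequence $G=(H(q))_{q\text{ new}}$ is a one-one $\Phi$–space, so $A^t\le G$ for some $t$. For every such $t$, the set $\{p\in V\mid H(o(p))=p^t\}$ is large.*

*Proof.* If $p\in V$ and $H(o(p))=o(p)^c$, then $H(o(p))=p^c$. By (P1), $G$ therefore has range $\mathcal L$. Two new positions with the same language are comparable, hence equal. The finite set
$$H(q)\cap\bigcup_k T^k_{a_k(q)}$$
is computable from $q$. It contains $T^c_{a_c(q)}$ if $H(q)=q^c$. Thus $G$ is a one-one $\Phi$–space.

Let $f$ translate $A^t$ into $G$. Then $H(o(p))=p^t$ iff $f(a_t(p))=o(p)$. This is decidable, and it holds for settled $p$. q.e.d.

The next lemma is the main step. Its proof uses the length–of–agreement method of Sacks (cf. Soare, 1987).

**Lemma 4.** *Every large $V$ has a large subset $V'$ with the following property. Let $u,p\in V'$, $u\to^2p$ and $p^k\neq p^l$. Let $r$ be the shortest prefix of $p$ in $V$ such that $R(r,p)$ meets $\{k,l\}$. Then $r\sqsubseteq u$ and $\{k,l\}\not\subseteq R(r,u)$.*

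*Proof.* By taking intersections, it suffices to treat fixed $k\ne l$. If $q^k\ne q^l$, let $z(q)$ be the longest common prefix of these two languages. It is an unsettled position extending $q$, and $w(z(q))=|z(q)|$.

Let $p\in V$, $u\to^2p$ and $p^k\ne p^l$, and define $r$ as in the lemma. If $R(q,p)$ meets $\{k,l\}$, then $q^k\ne q^l$, since otherwise $p^k=p^l$. In particular, $z(r)$ exists. It is comparable with $u$, because both are prefixes of $r^k$ or both are prefixes of $r^l$. If $u$ properly extends $z(r)$, the conclusion of the lemma holds. Otherwise $u\sqsubseteq z(r)$, and we call $(u,p)$ a *bad pair*.

Suppose every large set contains both members of some bad pair. Then for every $t\in\{1,\dots,n\}$ there is $c(t)\in\{k,l\}$ such that
$$\text{every large set contains a bad pair }(u,p)\text{ with }p^t\ne p^{c(t)}. \tag{2}$$
Indeed, if both choices failed, a bad pair in the intersection of the two counterexamples would satisfy $p^k=p^t=p^l$.

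We construct a mixture $H$ on $V$. Order the pairs $(t,e)\in\{1,\dots,n\}\times N$ effectively in type $\omega$. Call $(t,e)$ *$(m,s)$–confirmed* if $m\le s$ and, for every $a\le m$, the computation $\varphi_e(a)$ yields within $s$ steps a new position $q$ with $|q|\le s$ and $H(q)|m=A^t_a|m$.

Define $H(q)$ to agree with $q^k$ and $q^l$ as long as these agree. If they first disagree at $s=|z(q)|$, search among the first $s$ pairs for the least $(t,e)$ that is $(\#u,s)$–confirmed for some $u\to^3z(q)$. If there is one, let $H(q)=q^{c(t)}$. Otherwise let $H(q)=q^k$.

A decision at $s$ uses only finitely many values of $H$, all at words below $s$. So this recursion defines a uniformly decidable $H$. Let $G$ be the space of Lemma 3. From now on, let $(t,e)$ be the least pair such that $\varphi_e$ translates $A^t$ into $G$.

For each position $u$, let $f(u)$ be the least $s$ such that $(t,e)$ is among the first $s$ pairs and is $(\#u,s)$–confirmed. The function $f$ is total recursive. Each earlier pair is confirmed for only finitely many $m$. Hence there is a finite set $F$ of positions such that no earlier pair is ever $(\#u,s)$–confirmed for $u\notin F$.

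Call an unsettled $p\in V$ *exceptional* if $z(o(p))$ exists and $u\to^3z(o(p))$ for some $u\in F$. By (P3), there are finitely many possibilities for $z(o(p))$, hence for its prefix $o(p)$, and hence for $p$. By Lemma 3, the set
$$U=\{p\in V\mid w(p)\ge f(p),\ H(o(p))=p^t,\ p\text{ is not exceptional}\}$$
is therefore large. Choose a bad pair $(u,p)$ in $U$ as in (2), and let $q=o(p)$. Since $R(q,p)$ meets $\{k,l\}$, we have $r\sqsubseteq q$, and $z=z(q)$ exists.

*Claim 1.* $u\to^3z$.

The positions $q$ and $z(r)$ are comparable. If $q\sqsubseteq z(r)$, then $q^k=r^k$ and $q^l=r^l$, so $z=z(r)$. Otherwise $z(r)\sqsubseteq q\sqsubseteq z$. In both cases $u\sqsubseteq z$.

Moreover, $z$ and $p$ are both prefixes of $H(q)$. If $z\sqsubseteq p$, then $u\to^2p$ and (1) give $u\to^2z$. If $p\sqsubseteq z$, then $u\to^2p\to z$. This proves the claim.

*Claim 2.* $|z|\ge f(u)$.

If $|z|<w(u)$, three applications of (P2) give $w(z)=w(u)>|z|$, which is false. Hence $|z|\ge w(u)\ge f(u)$.

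By the two claims, $(t,e)$ qualifies in the search that decides $H(q)$. No earlier pair qualifies, since $p$ is not exceptional. Thus $H(q)=q^{c(t)}=p^{c(t)}\ne p^t$. This contradicts $p\in U$.

So some large set contains no bad pair, and its intersection with $V$ is the required $V'$. q.e.d.

Let $V_0$ be the set of all positions. Apply Lemma 4 twice to obtain $V_1=V_0'$ and $V_2=V_1'$. For $i\in\{0,1\}$ and $p\in V_2$, let $r_i(p)$ be the shortest $r\in V_i$ with $r\to p$. Define the computable *label*
$$S(p)=R(r_1(p),p)\subseteq\{1,\dots,n\}.$$

**Lemma 5.** *Let $p\in V_2$ be unsettled.*

*(1) $p^k\ne p^l$ iff exactly one of $k,l$ belongs to $S(p)$.*

*(2) If $q\in V_2$ and $q\to p$, then $S(q)=S(p)$.*

*Proof.* Write $r_i=r_i(p)$ and $S=S(p)$.

(1) Let $p^k\ne p^l$. Apply Lemma 4 for $V_0$ with $u=r_1$. It gives $r\sqsubseteq r_1$ for a position $r$ such that $R(r,p)$ meets $\{k,l\}$. By equation (1), $S$ meets $\{k,l\}$.

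Consequently, $r_1$ is the position $r$ of Lemma 4 for $V_1$. Taking $u=p$ there yields $\{k,l\}\not\subseteq S$. Thus $k\mapsto p^k$ is constant on $S$ and on its complement. Since $p$ is unsettled, both sets are non–empty and the two values differ.

(2) We have $r_1\sqsubseteq q$ and $R(r_1,q)\supseteq S$. Hence $u=r_1(q)$ is a prefix of $r_1$, and $u\to q\to p$.

Choose $k\in R(r_0,p)$ and $l$ with $p^l\ne p^k$. Lemma 4 for $V_0$ gives $r_0\sqsubseteq u$. By equation (1) we get $u\to p$, so $u=r_1$. Therefore $S(q)=R(r_1,q)\supseteq S$.

Finally, let $k\in S$ and $l\notin S$. Lemma 4 for $V_1$, applied with $q$ in the role of $u$, gives $l\notin R(r_1,q)$. Hence $S(q)=S$. q.e.d.

*Proof of Theorem 1.* Call a label $S$ *essential* if every large set contains an unsettled $p\in V_2$ with $S(p)=S$. Let $S_1,\dots,S_m$ be the essential labels. By Lemma 5, each is a non–empty proper subset of $\{1,\dots,n\}$. We show that
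$$\beta(k)=\{i\mid k\in S_i\}$$
is a bijection from $\{1,\dots,n\}$ onto the power set of $\{1,\dots,m\}$.

*Claim 1.* $\beta$ is injective.

There are finitely many labels. So there is a large $V_3\subseteq V_2$ all of whose unsettled positions have essential labels. If $\beta(k)=\beta(l)$, then $p^k=p^l$ for all $p\in V_3$, by Lemma 5 (1).

Given $a$, search for $p\in V_3$ with $a_k(p)=a$, and output $a_l(p)$. The search ends by (P1), since $A^k$ is one-one. Thus $A^k\le A^l$, and Lemma 1 gives $k=l$.

*Claim 2.* $\beta$ is surjective.

Let $I\subseteq\{1,\dots,m\}$. Assign to each label $S$ a number $\chi(S)\in\{1,\dots,n\}$ in such a way that $\chi(S_i)\in S_i$ iff $i\in I$. Apply Lemma 3 to $V_2$ and $H(q)=q^{\chi(S(q))}$. We obtain $t$ such that $H(o(p))=p^t$ on a large set.

For each $i$, this set contains an unsettled $p$ with label $S_i$. By Lemma 5 (2), $o(p)$ has the same label, so $p^t=p^{\chi(S_i)}$. By Lemma 5 (1), $t\in S_i$ iff $i\in I$. Hence $\beta(t)=I$.

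It follows that $n=2^m$. q.e.d.

Theorem 1 would be compatible with $1$ and $\infty$ being the only values, as they are for unconstrained learning. We now show that every value it permits occurs.

**Theorem 2.** *The values of $\dim_{WMON}$ are exactly $1,2,4,8,\dots$ and $\infty$.*

*Proof.* Necessity: This follows from Theorem 1 and the remark after Lemma 2.

Sufficiency: The main task is to construct a family of dimension 2. We use a variant of the state method in the maximal set construction of Friedberg (1958).

The family is a union of *blocks* $c\in N$. An effective construction, given below, *splits* block $c$ at finitely many stages $s_1<\dots<s_m$, where $m$ depends on $c$. Put $s_0=0$. Take distinct, effectively coded words $x_{c,s}$ and $y_{c,s,h}$. Suppressing $c$, write
$$x_r=x_{c,s_r},\qquad P_r=\{x_0,\dots,x_r\},\qquad y_{r,h}=y_{c,s_{r+1},h},\qquad Y_{r,h}=\{y_{r,h'}\mid h'\ge h\}.$$
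Block $c$ consists of the languages
$$P_m,\qquad Q_r=P_r\cup Y_{r,0}\quad(0\le r<m),\qquad Q_{r,h}=P_{r-1}\cup Y_{r,h}\quad(1\le r<m,\ h\in N).$$
All proper inclusions in the family lie within the chains $Q_r\supset Q_{r,0}\supset Q_{r,1}\supset\cdots$. The three kinds of languages have the characteristic sets $\{x_m\}$, $\{x_r,y_{r,0}\}$ and $\{y_{r,h}\}$, respectively.

Every tell–tale of $Q_{r,h}$ contains $y_{r,h}$. For $r\ge1$, every tell–tale of $Q_r$ contains $x_r$. Hence:
$$\text{If }T\text{ is a tell–tale of }L\text{ and }T\subseteq P_r\subseteq L,\text{ then }L=P_m,\text{ or }r<m\text{ and }L=Q_r. \tag{3}$$

We define two one-one tell–tale spaces.

- The space $A$ has, for each $c$, an index for $\{x_{c,s}\mid s=0\text{ or }c\text{ is split at stage }s\}=P_m$, with tell–tale $\{x_0\}$. It lists all $Q_r$ and $Q_{r,h}$ as they appear, with their characteristic sets.
- The space $B$ has, for each $c$ and $r\le m$, an index for
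$$B_{c,r}=P_r\cup\{y_{c,s,h}\mid h\in N,\ \text{the }(r+1)\text{st split of }c\text{ occurs at stage }s\},$$
with tell–tale $\{x_r\}$. This language is $Q_r$ if $r<m$, and $P_m$ if $r=m$. The space also lists all $Q_{r,h}$ with their characteristic sets.

We turn to the construction. Let $(G^i,T^i)_{i\in N}$ list all pairs of partial recursive functions, read as membership tests and lists of tell–tales. For $s>i$, let $\ell_i(s)$ be the greatest $\ell\le s$ such that $T^i_j$ and the tests "$x_{c,t}\in G^i_j$" converge within $s$ steps for all $j,c,t<\ell$. For $s\le i$ put $\ell_i(s)=0$. Each $\ell_i$ is non–decreasing, and it is unbounded if $(G^i,T^i)$ is a tell–tale space.

Blocks may receive permanent *marks* $i\in N$, and they may be *killed*. The *state* of a block is the characteristic sequence of its current set of marks. At stage $s$, block $c$ is *alive* if $c\le s$ and it has not been killed. It is *held by $i$* if it has been split at some stage $t$ with $c<\ell_i(s)\le t$. Holding gives $G^i$ time to react to a split.

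Stage $s\ge1$ has three steps.

(A) Give mark $i$ to each alive $c$ for which there are $j$ and an earlier split stage $s_{r+1}$ such that $c,j,s_{r+1}<\ell_i(s)$, $T^i_j\subseteq P_r$ and $P_{r+1}\subseteq G^i_j$.

(B) Simultaneously kill every alive $c$ for which some $i$ satisfies the following conditions. We then say that $c$ is killed *via $i$*.

- (i) Block $c$ lacks mark $i$, and some alive $c'>c$ has mark $i$ and the same marks below $i$ as $c$.
- (ii) At least $i$ alive blocks smaller than $c$ have the same marks below $i$ as $c$.
- (iii) Block $c$ is not held by any $i'<i$.

(C) Split each remaining alive $c$ for which some $\varphi_e(c)$ with $e\le c$ converges in exactly $s$ steps.

Block $c$ is split at most $c+1$ times, so the family is well defined.

Say that a binary sequence *appears at $c$* if, after some step (A), block $c$ is alive and its state begins with that sequence. Let $\eta_i$ be the lexicographically greatest sequence of length $i$ that appears at infinitely many blocks. Then $\eta_i\sqsubseteq\eta_{i+1}$. Choose $b_i$ such that no greater sequence of length $i$ appears at any $c\ge b_i$. Since states only increase, condition (i) gives:

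($*$) Once $\eta_i$ appears at a block $c\ge b_i$, the state of $c$ begins with $\eta_i$ as long as $c$ is alive, and $c$ is not killed via any $i'<i$.

A *survivor* is a block that is never killed.

*Claim 1.* There are infinitely many survivors.

Suppose there are fewer than $i$. Choose a stage $s$ after which no block below $b_i$ is killed. Infinitely many blocks at which $\eta_i$ appears are killed after stage $s$. Let $c$ be the least of them.

By ($*$), $c$ is killed via some $i'\ge i$. By (ii), at that stage there are $i$ smaller alive blocks whose states begin with $\eta_i$. By minimality of $c$ they all survive, a contradiction.

*Claim 2.* For every $i$, the sequence $\eta_i$ appears at almost all survivors.

We use induction, the case $i=0$ being trivial. If $\eta_{i+1}=\eta_i0$, the induction step follows from the choice of $b_{i+1}$. So let $\eta_{i+1}=\eta_i1$, and suppose that $c$ is a sufficiently large survivor at which this sequence never appears. The state of $c$ begins with $\eta_i0$ at almost all stages.

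Condition (ii) holds at almost all stages, by Claim 1, the induction hypothesis and ($*$). So does (iii), because $c$ exceeds all values of the bounded functions $\ell_{i'}$ with $i'<i$, while the unbounded ones eventually pass the last split of $c$. Condition (i) holds at infinitely many stages, since $\eta_i1$ appears at infinitely many blocks. Thus $c$ is killed, a contradiction.

*Claim 3.* $A\not\le B$.

Otherwise we could compute from $c$ the $B$–index of $P_m$, and hence $s_m$. Let $\varphi_e$ be the resulting total function $c\mapsto s_m$. A survivor $c\ge e$ is split at a stage greater than $\varphi_e(c)$, a contradiction.

*Claim 4.* If $(G,T)=(G^i,T^i)$ is a tell–tale space for the family, then $A\le G$ or $B\le G$.

By Lemma 2 (2), we can find $G$–indices of all $Q_r$ and $Q_{r,h}$ as they appear. We can also find an index of $P_m$ once its block has been killed, since $m$ is then known. The remaining indices of finitely many blocks can be translated by a finite table. So consider only blocks $c\ge b_{i+1}$ that are not exceptions to Claim 2 for $\eta_{i+1}$.

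*Case 1.* $\eta_{i+1}=\eta_i1$.

Given $c$, wait until it is killed or receives mark $i$. One of these events occurs. In the second event, the witness $j$ from step (A) satisfies $G_j=P_m$, by (3). Thus $A\le G$.

*Case 2.* $\eta_{i+1}=\eta_i0$.

Given a $B$–index $(c,r)$, wait for a stage $s\ge s_r$ by the end of which one of the following holds.

- Block $c$ has been split $r+1$ times or has been killed.
- The sequence $\eta_{i+1}$ has appeared at $c$, we have $c<\ell_i(s)$, and some $j<\ell_i(s)$ satisfies $T_j\subseteq P_r\subseteq G_j$.

If the first alternative never holds, then $c$ survives and $P_r$ belongs to the family, so the second eventually holds. If the first holds at stage $s$, we know a characteristic set of $B_{c,r}$ and use Lemma 2 (2). Otherwise we output $j$.

By (3), this output can be wrong only if $r<m$ and $G_j=P_m$. Suppose so. Put $t=s_{r+1}>s$, and let $t'>t$ be the first stage with $\ell_i(t')>t$. Block $c$ is alive at the end of stage $t$, and it is held by $i$ at all stages strictly between $t$ and $t'$. At these stages it is not killed via any number greater than $i$. By ($*$) for $i+1$, it is not killed via any number at most $i$ either.

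So $c$ is alive at the start of stage $t'$, and it has mark $i$ after step (A), with witness $j$. This contradicts ($*$), since $\eta_{i+1}$ ends in $0$. Thus $B\le G$, and Claim 4 is proved.

By Claims 3 and 4 and Lemmas 1 and 2, the family has dimension 2.

Now take the union of $d\ge1$ copies of this family on effectively disjoint sets of words. Choosing $A$ or $B$ in each copy gives $2^d$ pairwise inequivalent one-one tell–tale spaces. Any tell–tale space for the union decomposes effectively into tell–tale spaces for the copies, since a single word of a language reveals its copy. By Claim 4, the $2^d$ spaces form a basis.

For infinitely many copies, the spaces using $B$ in exactly one copy and $A$ elsewhere are pairwise inequivalent. So the dimension is $\infty$. Finally, the family of all singletons has dimension 1. q.e.d.

### 3.2. The Dimension of Strong–Monotonic and Dual Strong–Monotonic Inference

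For the strong constraints, uniqueness follows quickly from the known characterizations.

**Theorem 3.** *If $\lambda\in\{SMON,SMON^d,FIN\}$ and $\mathcal L$ is $\lambda$–learnable, then $\dim_\lambda(\mathcal L)=1$.*

*Proof.* For $SMON$, let $A$ be the space of Proposition 1 (2). Every $SMON$–suitable $G$ is $WMON$–suitable. By the two parts of Lemma 2, there is a tell–tale space $H$ with $A\le H\le G$.

For the other two types, let $G$ and $H$ be any spaces. Given $j$, search for an $H$–index whose language contains the finite set provided for $G_j$ by Proposition 1 (3). This shows $G\le H$, so all spaces are equivalent. q.e.d.

### 3.3. The Dimension of Monotonic and Dual Monotonic Inference

Under monotonicity or dual monotonicity, one guess may restrict infinitely many later guesses. This prevents the free mixing used in Theorem 1, and every dimension becomes possible.

**Theorem 4.** *For every $n\in\{1,2,3,\dots,\infty\}$ there is an indexed family $\mathcal L$ with*
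$$\dim_{MON}(\mathcal L)=\dim_{MON^d}(\mathcal L)=\dim_{MON^{\&}}(\mathcal L)=n.$$

*Proof.* For $n=1$ take the singletons. Let $2\le n<\infty$.

We build a forest with nodes $0,1,2,\dots$, numbered in order of creation. Write $g\unlhd h$ if $g=h$ or $g$ is an ancestor of $h$. At each stage at most one node is *split*. A node is split at most once, and it can receive children only afterwards.

Take distinct, effectively coded words $z_g$, $w_{s,k}$ and $v_{s,k}$, where $1\le k\le n$. Put
$$D_g=\{z_h\mid h\unlhd g\},\qquad E_g=\{s\mid\text{some }h\text{ with }g\unlhd h\text{ is split at stage }s\}.$$
The family $\mathcal L$ consists of the uniformly decidable languages
$$L^k_g=D_g\cup\{w_{s,k}\mid s\in E_g\}\cup\{v_{s,l}\mid s\notin E_g\text{ or }l\ne k\}.$$
Let $U_g$ consist of $D_g$ and all words $v_{s,l}$. The definitions give the following facts.

- **(F1)** If $g$ is never split, then $L_g^1=\dots=L_g^n=U_g$, and no other member of $\mathcal L$ contains $z_g$.
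- **(F2)** If $g$ is split at stage $s$, then $L^1_g,\dots,L^n_g$ are distinct, and $L^k_g$ is the only member of $\mathcal L$ containing both $z_g$ and $w_{s,k}$.
- **(F3)** Every member of $\mathcal L$ contains exactly one of $w_{s,k}$ and $v_{s,k}$.

Define a one-one space $A^k$ as follows. For every node $g$ it has an index $(g)$ for $L^k_g$. For every split node $g$ and every $l\ne k$, it has an index $(g,l)$ for $L^l_g$.

The forest is built by a finite injury construction. Let $(M^i,G^i)_{i\in N}$ list all pairs of a partial recursive learner and a partial recursive membership test. There are strategies $\mathcal N_0,\mathcal R_0,\mathcal N_1,\mathcal R_1,\dots$, in decreasing order of priority. Each has at most one *current* node, which may be declared an *anchor*.

A strategy without a current node creates one. Its parent is the current anchor of the nearest strategy of higher priority that has one. If there is no such strategy, the node is a root. With current node $g$, the strategies take the following further steps.

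(A) Strategy $\mathcal N_e$ waits until $g$ enters $W_e$, and then splits $g$.

(B) Strategy $\mathcal R_i$ waits until it finds an initial segment $\sigma$ of the increasing text for $U_g$ on which $M^i$ outputs an index $j$ with $z_g\in G^i_j$. It then splits $g$, say at stage $s$. Next it waits until it finds $t$ with $w_{s,t}\in G^i_j$. It then declares $g$ an anchor, and all strategies of lower priority lose their current nodes. These nodes remain in the forest.

At stage $s$, all searches are run for $s$ steps, and the strategy of highest priority that can take a step does so. By induction, every strategy takes finitely many steps and has a final node.

At all times, the current node of a strategy descends from all current anchors of higher priority. Hence, if a final node becomes an anchor, almost all nodes are its descendants.

*Claim 1.* Each $A^k$ is $MON^{\&}$–suitable.

Consider the following IIM. If the data contain $z_g$ and $w_{s,l}$, where $g$ is split at stage $s$, it guesses $L^l_g$. Otherwise it guesses $L^k_g$ for the greatest $g$ such that $z_g$ has occurred. It outputs nothing if there is no such $g$.

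Let the target be $L=L^t_h$. Guesses of the first kind are correct by (F2). If $h$ is split, then eventually all guesses are of this kind. If $h$ is never split, the guesses converge to $L^k_h=L$. So the IIM learns $\mathcal L$.

Guesses of the second kind have the form $L^k_g$ with $g\unlhd h$, and $g$ moves towards $h$. The symmetric difference of $L^k_g$ and $L$ consists of $D_h\setminus D_g$ and the words $w_{s,l},v_{s,l}$ with
$$(s,l)\in(E_g\times\{k\})\,\triangle\,(E_h\times\{t\}).$$
As $g$ moves towards $h$, the set $D_g$ grows, while $E_g$ shrinks and always contains $E_h$. Thus a correctly classified word is never misclassified later. This is precisely $MON^{\&}$.

*Claim 2.* The spaces $A^1,\dots,A^n$ are pairwise inequivalent.

For $k\ne l$, a translation of $A^k$ into $A^l$ maps $(g)$ to $(g)$ exactly when $g$ is never split. The set of these nodes would thus be some $W_e$. But the final node of $\mathcal N_e$ is split iff it belongs to $W_e$, a contradiction.

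*Claim 3.* If $M=M^i$ learns $\mathcal L$ monotonically or dual monotonically with respect to a space $G=G^i$, then $A^t\le G$ for some $t$.

Let $g$ be the final node of $\mathcal R_i$. If $g$ were never split, then $U_g\in\mathcal L$, and the first search in (B) would succeed. So $g$ is split, with witnesses $\sigma$ and $j$. If $g$ never became an anchor, it would have no children. Then $G_j$ would be one of $L^1_g,\dots,L^n_g$, and the second search would succeed. So $g$ becomes an anchor, and $G_j=L^t_g$ for some $t$, by (F2).

We translate $A^t$ into $G$. Once a node $h$ is known to be split, (F2) lets us find a $G$–index of each $L^l_h$. This handles all indices $(h,l)$. Up to a finite table, it remains to handle the indices $(h)$ for proper descendants $h$ of $g$.

Since $U_g\subseteq U_h$, we can effectively extend $\sigma$ to a text for $U_h$. Run $M$ on this text, in parallel with the construction, until one of the following events is observed.

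- The node $h$ is split.
- On a segment $\tau$ properly extending $\sigma$, the machine outputs $j'$ with $z_h\in G_{j'}$. Moreover, $h$ is still unsplit after a stage $s'$ that exceeds every $s$ for which some $v_{s,l}$ occurs in $\tau$.

If $h$ is never split, the second event occurs, since $M$ learns $U_h$. In the first event we use (F2). In the second we output $j'$, and it remains to verify $G_{j'}=L^t_h$.

*Case 1.* The node $h$ is never split.

Then $G_{j'}=U_h=L^t_h$ by (F1).

*Case 2.* The node $h$ is split at a stage $s>s'$.

Since $s=\min E_h$, the sequence $\tau$ extends to a text for $L=L^t_h$. On this text, $M$ guesses $G_j=L^t_g$ and later $G_{j'}$. As $s\in E_g\cap E_h$, we have
$$w_{s,t}\in G_j\cap L\qquad\text{and}\qquad v_{s,t}\notin G_j\cup L.$$
Monotonicity gives $w_{s,t}\in G_{j'}$. Dual monotonicity gives $v_{s,t}\notin G_{j'}$, which is equivalent by (F3). Since also $z_h\in G_{j'}$, (F2) yields $G_{j'}=L^t_h$. This proves Claim 3.

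By the three claims and Lemma 1, all three dimensions equal $n$.

For $n=\infty$, take infinitely many effectively disjoint copies of the family for $n=2$. The spaces using $A^2$ in exactly one copy and $A^1$ elsewhere are one-one, $MON^{\&}$–suitable and pairwise inequivalent. q.e.d.

Lemma 2 describes the $WMON$–suitable spaces by a local condition. Theorems 1 and 4 together exclude any such description for the three types just considered, even one that is non–effective and depends on the family.

**Corollary.** *There is an $MON^{\&}$–learnable indexed family such that, for each $\lambda\in\{MON,MON^d,MON^{\&}\}$, no local condition $\Phi$ has the following property: a space $G$ is $\lambda$–suitable iff $A\le G$ for some $\Phi$–space $A$.*

*Proof.* Take the family of Theorem 4 for $n=3$. Given such a $\Phi$, the one-one $\Phi$–spaces would form a $\lambda$–basis by Lemma 1. There would be exactly three of them up to equivalence, contrary to Theorem 1. q.e.d.

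## 4. Conclusions and Open Problems

We have determined the possible dimensions for every type of learning characterized by Zeugmann, Lange and Kapur (1992). The three answers correspond to three forms of characterization. Characteristic sets determine a least suitable space. Tell–tales permit several minimal spaces, but if there are finitely many, they arise from independent binary choices. Conditions relating different hypotheses permit any number.

We have not determined the dimensions of dual weak–monotonic learning. Such learners may overgeneralize, so Lemma 2 does not apply to them. Our proofs also use class preservation throughout, and the corresponding question for spaces containing languages outside the target family remains open. Finally, our examples of finite dimension greater than one are built by priority arguments. It would be interesting to find one among the families studied in formal language theory.
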